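\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\Carry}{\textsc{Carry}}

\begin{document}

\title{Chaining without Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backwards Adaptive Reward Shaping scales a sparse reward using an online estimate of Talagrand's $\gamma_2$ functional of a set that gains one point per round.
We ask whether optimal generic chaining can really be carried out in this way, and show that it can in every metric space.
First, $\gamma_2$ can be tracked within a universal constant factor in \emph{constant expected time per point}.
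Thus $O(n)$ distance queries suffice to estimate $\gamma_2$ of an $n$-point space, and $O(n)$ covariance entries suffice to estimate the expected maximum of a Gaussian vector.
This is optimal, whereas deterministic estimation and the construction of a near-optimal chaining both require $n^{1+\Omega(1)}$ queries.
Second, each point can be given a \emph{permanent} level in an admissible sequence when it arrives, so that every prefix is chained within a constant factor of its optimum, up to an iterated-logarithm term that is unavoidable.
This yields $\gamma_2$ regret bounds against an adversarially growing set of states.
Both results come from one insertion rule, which resembles carrying in a counter.
\end{abstract}

\section{Introduction}
Talagrand's $\gamma_2$ functional measures the size of a metric space at all scales at once, and it determines the expected supremum of a Gaussian process up to universal constants~\cite{Tal87,Tal21}.
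It usually appears in the analysis of an algorithm.
In Chitra's Backwards Adaptive Reward Shaping (BARS)~\cite{Chi25}, a method for chain-of-thought reasoning with sparse rewards, it appears inside the main loop.
Round $t$ adds a sampled state to the reward support $S_t$, computes an estimate $\hat\gamma_t$ of $\gamma_2$ from $S_t$, and uses $1/\hat\gamma_t$ to set the reward scale.

This raises a question about $\gamma_2$ itself.
Its definition optimizes a hierarchy of nets with the whole space in view.
\emph{How much is lost if the points arrive one at a time, little work is allowed per point, and decisions cannot be revised?}

\paragraph{Cover Trees and Dudley's Bound.}
The estimator proposed in~\cite{Chi25} sums covering radii over the levels of a cover tree~\cite{BKL06}.
It takes the worst point separately at each scale, so with the appropriate weights it is Dudley's entropy bound.
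That bound can exceed $\gamma_2$ by a factor of order $\log\log n$ on $n$ points, as it does for the standard example $\{0\}\cup\{e_i/\sqrt{\log(i+1)}:1\le i<n\}\subset\ell_2$.
Moreover, the update-time guarantees for cover trees require low intrinsic dimension.

\paragraph{Offline Algorithms for $\gamma_2$.}
Ding, Lee and Peres~\cite{DLP12} gave a deterministic polynomial-time constant-factor approximation of $\gamma_2$, building on its description by packing trees~\cite{Tal87,GZ03}.
Borst, Dadush, Olver and Sinha~\cite{BDOS21} compute near-optimal chaining and packing trees in $\tilde O(n^{\omega+1})$ operations, where $\omega$ is the matrix multiplication exponent, and they propose $\tilde O(n^2)$ as a target.
For Euclidean points given by their coordinates one can instead sample the Gaussian process, or use Meka's deterministic approximation scheme~\cite{Mek15}.
Those methods read every coordinate and do not apply to general metrics.

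\paragraph{Online and Sublinear Clustering.}
Single-scale analogues of our question are well studied, and we borrow several ideas from them.
Doubling a guess for the optimum is the basis of incremental $k$-center~\cite{CCFM97}.
Sampling finds a clustering of all but a few points~\cite{ADPR00}, and Meyerson~\cite{Mey01} bounds the cost incurred while waiting for a randomly opened center.
Our query lower bounds adapt the $\Omega(nk)$ bounds for clustering~\cite{GMMO00,MP04}.
The new difficulty is that scales cannot be treated separately, since doing so leads back to Dudley's bound.

\paragraph{Chaining and Regret.}
Forecasters built on a hierarchy of nets appear in~\cite{CBL99,GG15}, and sequential majorizing measures in~\cite{BDR21}.
In these works the comparison class is known in advance.
A growing class can be handled with specialists~\cite{FSSW97,MM17}, which ignores the geometry and charges the $s$-th expert for $\log s$ bits.

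\paragraph{This Paper.}
Let $D_t$ be the diameter of $S_t$ and let $\rho$ be the distance between the first two points.
We give one algorithm with two modes, valid in any metric space.
\begin{enumerate}
\item The randomized mode reports $\hat\gamma_t\asymp\gamma_2(S_t)$ in $O(1)$ expected time per round (Claim~\ref{c:estimate}).
\item The deterministic mode assigns permanent levels which, for every $t$, form an admissible sequence for $S_t$ of cost
\[
O\Big(\gamma_2(S_t)+D_t\sqrt{\log\log(4+D_t/\rho)}\Big)
\]
(Claim~\ref{c:levels}). The second term cannot be improved (Claim~\ref{c:lil}).
\end{enumerate}
To our knowledge, the first result is new even offline, and the problem solved by the second has not been considered.
The linear total running time is out of reach of every method that is deterministic or that produces a near-optimal admissible sequence (Claim~\ref{c:queries}).
Permanent levels also give a regret bound against each state in terms of $\gamma_2$ of the support at the time that state arrived (Claim~\ref{c:regret}).
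We take the question from~\cite{Chi25}, but use none of its results.

\paragraph{Notation.}
\begin{itemize}
\item Logarithms are to base $2$. The constants $C,c>0$, and those in $O(\cdot)$ and $\asymp$, are universal.
\item $N_k=2^{2^k}$ for $k\ge0$, so $N_{k+1}=N_k^2$.
\item $\kappa(t)=\min\{k\ge0:N_k\ge t\}$. For $t\ge2$ we have $\log t\le2^{\kappa(t)}\le2\log t$.
\item $d(x,U)=\min_{y\in U}d(x,y)$, and $d(x,\emptyset)=\infty$.
\item $\Lambda(u)=\sqrt{\log\log(4+u)}$ for $u\ge0$.
\end{itemize}

\section{Generic Chaining on a Stream}

\paragraph{Admissible Sequences.}
For a finite metric space $(S,d)$, a sequence of nonempty sets $U_k\subseteq S$ is \emph{admissible} if $|U_0|=1$ and $|U_k|\le N_k$ for all $k$.
Its \emph{cost} is
\[
\max_{x\in S}\sum_{k\ge0}2^{k/2}d(x,U_k),
\]
and $\gamma_2(S)$ is the least cost of an admissible sequence.
The term $k=0$ shows that $\mathrm{diam}(S)\le2\gamma_2(S)$.
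We often use the bound $\sum_{k<s}2^{k/2}\le3(2^{s/2}-1)$.

Larger nets are nearly as good as admissible ones.
Let $s\ge1$, let $V_k\subseteq S$ be nonempty with $|V_k|\le N_{k+s}$, and let all of $S$ lie within distance $R$ of some $o\in S$.
Taking $U_k=\{o\}$ for $k<s$ and $U_{k+s}=V_k$ gives
\begin{equation}\label{e:shift}
\gamma_2(S)\le2^{s/2}\Big(3R+\max_{x\in S}\sum_{k\ge0}2^{k/2}d(x,V_k)\Big).
\end{equation}
If $S$ consists of $K\ge2$ points at mutual distance $1$, then
\begin{equation}\label{e:uniform}
\sqrt{(\log K)/2}\le\gamma_2(S)\le3\sqrt{2\log K}.
\end{equation}
Indeed, for $k=\max\{1,\kappa(K)\}$ we may take $U_k=S$, while $U_{k-1}$ must miss a point.

\paragraph{The Online Model.}
Points $x_1,x_2,\dots$ of a metric space arrive one per round, possibly with repetitions.
We write $S_t=\{x_1,\dots,x_t\}$ and $D_t=\mathrm{diam}(S_t)$.
An algorithm may query the distance between any two points that it currently holds.
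Distance queries, fair coin flips and operations on real numbers, including logarithms and rounding, take unit time.

\begin{definition}[Leveling]
A \emph{leveling} is a sequence of integers with $\lambda_1=0$, with $\lambda_t\ge1$ for $t\ge2$, and with $|\{t:\lambda_t\le k\}|\le N_k$ for all $k$.
It determines the admissible sequence
\[
A_k(t)=\{x_s:s\le t,\ \lambda_s\le k\}
\]
for $S_t$, whose cost we denote by $\cost(t)$.
An online algorithm must announce $\lambda_t$ in round $t$.
\end{definition}
\noindent The $N_k$ places available up to level $k$ must therefore last for the entire infinite stream.

\section{Buckets and Carries}\label{s:carry}
Our basic tool is a routine $\Carry(B)$ that tests a guess $B>0$ for $\gamma_2$, which we call the \emph{budget}.
The routine stores some of the points fed to it, each with a \emph{rank} $k\ge0$.
Let $P_k$ be the collection of stored points of rank at most $k$.
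Initially nothing is stored.
Repeated arrivals of the same point count as different items.

\paragraph{Profiles.}
When $x$ arrives, let $\pi_k(x)$ be a nearest point of $P_k$, if there is one, and let
\[
a_k(x)=\min\{B,\ 2^{k/2}d(x,P_k)\}\quad\text{rounded down to a multiple of }2^{-k}B.
\]
The \emph{overflow rank} of $x$ is
\[
m(x)=\min\{m\ge0:a_0(x)+\dots+a_m(x)\ge B\},
\]
with $m(x)=\infty$ if there is no such $m$.
If $m(x)<\infty$, let $i(x)$ be a residue $i$ modulo $8$ that maximizes $\sum_{k\le m(x),\,k\equiv i}a_k(x)$, and put
\[
\key_k(x)=\big(i(x),\ \pi_{k-1}(x),\ a_0(x),\dots,a_k(x)\big),\qquad 0\le k\le m(x).
\]
Here $\pi_{-1}$ is a dummy symbol.
For $1\le k\le m(x)$ we have $a_{k-1}(x)<B$, so $\pi_{k-1}(x)$ exists.
All of these quantities are fixed when $x$ arrives and are never updated.

\paragraph{The Insertion Rule.}
Each possible value of $\key_k$ names a \emph{bucket} of rank $k$, which is \emph{full} when it holds $N_k+1$ points.
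A point $x$ is fed to the routine together with an integer \emph{cap} $L\ge0$, which limits the work spent on it.
\begin{enumerate}
\item Compute $a_0(x),\dots,a_L(x)$. If $m(x)>L$, discard $x$.
\item Otherwise find the largest $k\le m(x)$ for which the bucket $\key_k(x)$ is not full, and store $x$ there with rank $k$.
\item If all of these $m(x)+1$ buckets are full, raise an \emph{alarm} and stop.
\end{enumerate}
A full bucket thus passes the point to the next coarser rank, like a carry in a counter.

\begin{claim}[Size, Time and Cost]\label{c:carry}
For any sequence of points and caps:
\begin{enumerate}[label=(\roman*)]
\item $|P_k|\le N_k^{12}$ at all times.
\item A point with cap $L$ is processed in time $O(N_L^{12})$.
\item From its arrival onward, every point $x$ satisfies $\sum_{k<m(x)}2^{k/2}d(x,P_k)\le3B$.
\end{enumerate}
\end{claim}
\noindent The proof, in Appendix~\ref{a:carry}, is a count of the possible keys.
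The main point is that the routine cannot run out of room unless the budget is too small.

\begin{claim}[Alarms Are Certificates]\label{c:alarm}
If $\Carry(B)$ raises an alarm, then $\gamma_2(S)\ge B/30$ for every finite $S$ containing the points fed to it.
\end{claim}
\noindent The proof is in Appendix~\ref{a:alarm}.
The full buckets play the role of a packing tree.
Classifying points by rounded multi-scale data and passing to well-spaced scales are familiar devices in offline chaining~\cite{Tal21,vH18}.
Here they let the tree assemble itself from the leaves, with no functional to evaluate on balls.

\section{Formal Results}\label{s:results}
The upper bounds below are achieved by the algorithm of \S\ref{s:algo}.
Throughout, $\epsilon\in(0,1]$ is a parameter that trades accuracy against resources.

\subsection{Estimation in Constant Time}
\begin{claim}[Tracking $\gamma_2$]\label{c:estimate}
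There is a randomized online algorithm that stores $O(t^\epsilon)$ points and spends $O(1)$ expected time in round $t$.
For every stream fixed in advance and every $t$, its output satisfies $\hat\gamma_t\le\gamma_2(S_t)$ always, and
\[
\Prob\big(\gamma_2(S_t)\le C\epsilon^{-1/2}\,\hat\gamma_t\big)\ge0.99.
\]
\end{claim}
\noindent The proof is in Appendix~\ref{a:estimate}.
The claim covers streams sampled from a prior, as in BARS, by conditioning on the samples.
Since the error is one-sided, the maximum of $O(\log(T/\delta))$ independent copies is accurate in all of the first $T$ rounds with probability $1-\delta$.

The majorizing measure theorem~\cite{Tal87,Tal21} states that a centered Gaussian vector $(Z_1,\dots,Z_n)$ with covariance $\Sigma$ has $\E\max_iZ_i\asymp\gamma_2(\{1,\dots,n\})$ for the distance $d(i,j)^2=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}$.
Hence $\E\max_iZ_i$ can be estimated within a universal factor by reading an expected $O(n)$ of the $n^2$ entries of $\Sigma$.

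\subsection{Permanent Levels}
\begin{claim}[Online Generic Chaining]\label{c:levels}
For every reference scale $\rho>0$, there is a deterministic online algorithm that stores $O(t^\epsilon)$ points, spends $O(t^\epsilon)$ time in round $t$, and produces a leveling with
\[
\cost(t)\le C\epsilon^{-1/2}\big(\gamma_2(S_t)+\rho\big)+C\,D_t\,\Lambda(D_t/\rho)
\]
for every stream and every $t$.
\end{claim}
\noindent The proof is in Appendix~\ref{a:levels}.
If the state space has a known diameter bound $D$, then $\rho=D$ and $\epsilon=1$ give $\cost(t)\le C(\gamma_2(S_t)+D)$.
Without prior knowledge, and assuming $x_2\ne x_1$, one can take $\rho=d(x_1,x_2)\le2\gamma_2(S_t)$.
The remaining term is the price of never revising a level, and even a leveling that knows the future must pay it.

\begin{claim}[The Iterated Logarithm Is Necessary]\label{c:lil}
Let $x_t=2^t\in\mathbb{R}$ and $\rho=d(x_1,x_2)$.
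Then $\gamma_2(S_t)\le CD_t$ for all $t$, but every leveling has $\cost(t)\ge cD_t\Lambda(D_t/\rho)$ for infinitely many $t$.
\end{claim}
\noindent The proof is in Appendix~\ref{a:lil}.

\subsection{Estimating Is Easier than Constructing}
The next bounds hold even offline, for a list of $n$ points whose distances all lie in $\{0,1\}$.
An $\alpha$-estimate is a number in $[\gamma_2/\alpha,\gamma_2]$.

\begin{claim}[Query Lower Bounds]\label{c:queries}
Let $n\ge2$, $\alpha\ge1$ and $K=\lfloor n^{1/(144\alpha^2)}\rfloor$. In the worst case:
\begin{enumerate}[label=(\roman*)]
\item Finding an $\alpha$-estimate with probability $2/3$ takes at least $n/6$ expected queries.
\item If $K\ge2$, finding an $\alpha$-estimate deterministically takes at least $nK/8$ queries.
\item If $K\ge2$, outputting an admissible sequence of index sets with cost at most $\alpha\gamma_2$, with probability $2/3$, takes at least $nK/24$ expected queries.
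\end{enumerate}
\end{claim}
\noindent The proof is in Appendix~\ref{a:queries}.
Part (i) shows that the time in Claim~\ref{c:estimate} is optimal, and part (ii) shows that its randomness is essential.
Part (iii) shows that $O(t^\epsilon)$ queries per round force $\alpha\ge1/(12\sqrt\epsilon)$, so the factor $\epsilon^{-1/2}$ in Claim~\ref{c:levels} is sharp.

\subsection{Regret against a Growing Support}
Consider a state space of diameter at most $D$, where $D$ is known.
In round $t$ an adversary reveals $x_t$, the learner chooses a distribution $p_t$ on $S_t$, and the adversary reveals a $1$-Lipschitz reward $f_t:S_t\to\mathbb{R}$.
The adversary may adapt to everything that the learner has done.

\begin{claim}[Regret since Arrival]\label{c:regret}
There is a learner such that, for all $s\le T$,
\[
\sum_{t=s}^T\big(f_t(x_s)-\E_{x\sim p_t}f_t(x)\big)\le C\big(\gamma_2(S_s)+D\big)\sqrt T.
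\]
\end{claim}
\noindent The proof is in Appendix~\ref{a:regret}.
States that arrive after $x_s$ do not affect its bound.
Since $\gamma_2(S_s)\le CD\sqrt{\log s}$, the bound is never worse than the order $D\sqrt{T\log(s+1)}$ obtained by ignoring the geometry.

\section{Online Chaining by Carries}\label{s:algo}
Algorithm~\ref{alg:main} runs \Carry\ with budgets $B_j=2^j\rho$ for $j\ge0$.
The period during which the budget is $B_j$ is \emph{phase} $j$, and some phases may be skipped.
Put $h=\lceil\log(24/\epsilon)\rceil\ge5$.
The two modes differ only in their caps.
In the deterministic mode $G_t=\infty$.
In the randomized mode the $G_t$ are independent nonnegative integers with
\[
\Prob(G_t\ge k)=1/N_{k+h}\qquad(k\ge1).
\]

\begin{algorithm}[H]
\caption{Online Chaining by Carries}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $j=0$ and start an empty copy of $\Carry(B_0)$.
\FOR{$t=1,2,\dots$}
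\STATE If $d(x_t,x_1)>B_j$, raise $j$ to the least value with $B_j\ge d(x_t,x_1)$, and replace the current copy by an empty copy of $\Carry(B_j)$.
\STATE\label{l:feed} Feed $x_t$ to the current copy with cap $L_t=\min\{G_t,\ \max\{0,\kappa(t)-h\}\}$.
\STATE\label{l:alarm} If there is an alarm, increase $j$ by one, replace the copy by an empty copy of $\Carry(B_j)$, and feed it $x_t$ with cap $0$. This stores $x_t$ with rank $0$.
\STATE Let $\ell_t$ be the rank of $x_t$, or $\infty$ if it was discarded.
\STATE Output $\hat\gamma_t=B_j/60$ and, if $t\ge2$, the level $\lambda_t=4+\min\{\kappa(t),\ \max\{\ell_t,\kappa(j+1)\}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the randomized mode almost every point is compared with only a bounded number of others, so most overflows go unnoticed.
However, an overflow at rank at most $k$ is noticed with probability at least $1/N_{k+h}$ after the first $N_{k+h}$ rounds, and a phase can notice at most $N_k^{12}+1$ of them.
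The expected number that are missed is therefore bounded by a power of $N_k$.
The analysis adds the missed points to the $k$-th net, which by~\eqref{e:shift} costs only a constant factor.
So a good chaining exists, although the algorithm never finds it.

\paragraph{Proof of Correctness.}
Claims~\ref{c:estimate} and~\ref{c:levels} both start from the following invariants, proved in Appendix~\ref{a:invariants}.

\begin{claim}[Budget and Resources]\label{c:invariants}
Let $j_t$ be the value of $j$ at the end of round $t$. In either mode,
\[
d(x_t,x_1)\le B_{j_t}\le\max\{\rho,\ 60\gamma_2(S_t)\},
\]
round $t$ takes $O(t^\epsilon)$ time, and $O(t^\epsilon)$ points are stored.
In the randomized mode, each round takes $O(1)$ expected time.
\end{claim}

\section{Conclusion and Future Work}
The running estimate of $\gamma_2$ that BARS calls for is available in any metric space at constant expected cost per round.
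An explicit chaining can also be built without revising any decision, and we have determined the price of doing so, in time and in accuracy, up to constants.

These results are asymptotic.
We have not optimized the constants, and the factor that our proof gives in Claim~\ref{c:estimate} is about $4000$ for $\epsilon=1$.
We leave open whether the randomized estimator can work with polylogarithmic memory, and whether constant update time is possible when points may also be deleted.

\appendix

\section{Proof of Claim~\ref{c:carry}}\label{a:carry}
(i) Put $M_k=\max\{1,|P_k|\}$ and $M_{-1}=1$.
The entry $a_j$ takes at most $2^j+1\le2^{j+1}$ values.
Hence at most $8M_{k-1}2^{(k+1)(k+2)/2}$ buckets of rank $k$ are nonempty, and
\[
M_k\le M_{k-1}\big(1+8\cdot2^{(k+1)(k+2)/2}(N_k+1)\big)\le M_{k-1}\,2^{4+(k+1)(k+2)/2}N_k\le M_{k-1}N_k^6.
\]
The last step uses $4+(k+1)(k+2)/2\le5\cdot2^k$.
Since $N_{k-1}^{12}=N_k^6$, induction gives $M_k\le N_k^{12}$.

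(ii) Keep the stored points in one list per rank.
A single pass through $P_L$ finds $a_k(x)$ and $\pi_k(x)$ for all $k\le L$.
Keep the nonempty buckets of each rank, with their sizes, in a balanced search tree.
There are at most $L+1$ lookups, and each makes $O(2^L)$ comparisons of keys of length at most $L+3$.
The total time is $O(N_L^{12})$.

(iii) If $k<m(x)$, then $a_k(x)<B$, so the truncation at $B$ was not active.
Thus, at the arrival of $x$,
\begin{equation}\label{e:round}
2^{k/2}d(x,\pi_k(x))=2^{k/2}d(x,P_k)\le a_k(x)+2^{-k}B.
\end{equation}
Summing over $k<m(x)$ gives at most $B+2B$.
The sets $P_k$ only grow afterwards. \qed

\section{Proof of Claim~\ref{c:alarm}}\label{a:alarm}
Fix an admissible sequence $(U_k)$ for $S$.
We find a point of large cost by walking through full buckets.

\paragraph{Two Properties of a Bucket.}
Consider a full bucket of rank $k$ whose key has profile $a_0,\dots,a_k$.
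Of any two of its members, the earlier was in $P_k$ when the later arrived.
They are therefore at distance at least $2^{-k/2}a_k$.
There are $N_k+1>|U_k|$ members, so two of them share a nearest point of $U_k$.
One of these two, say $z$, satisfies
\begin{equation}\label{e:gain}
2^{k/2}d(z,U_k)\ge a_k/2.
\end{equation}
Next, let $k\ge1$ and let $z,z'$ be any two points having this key.
They have the same $\pi_{k-1}$, and their overflow ranks exceed $k-1$.
By~\eqref{e:round},
\begin{equation}\label{e:step}
2^{k/2}d(z,z')\le2\sqrt2\,\big(a_{k-1}+2^{1-k}B\big).
\end{equation}

\paragraph{The Walk.}
Let $y_{-1}$ be the point that raised the alarm, assign it rank $-1$, and put $i=i(y_{-1})$.
We construct points $y_k$ such that $y_k$ has rank at most $k$ and $m(y_k)\ge k$.
Given $y_{k-1}$, stop if $m(y_{k-1})=k-1$.
Otherwise $k$ is greater than the rank of $y_{k-1}$ and at most its overflow rank.
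By the insertion rule, the bucket $\key_k(y_{k-1})$ is full.
If $k\equiv i\pmod 8$, let $y_k$ be a member of this bucket that satisfies~\eqref{e:gain}.
If $k\not\equiv i$, let $y_k=y_{k-1}$.
In both cases $y_k$ has the two required properties.

Only finitely many points are available, and each has finite overflow rank.
So the walk stops at some $y=y_m$ with $m=m(y)$.
Step $k$ preserves $\key_k$, and in particular it preserves the residue and the entries $a_0,\dots,a_k$.
Hence $i(y)=i$, and the profile of every bucket used is a prefix of $(a_0,\dots,a_m):=(a_0(y),\dots,a_m(y))$.

\paragraph{The Cost of the Final Point.}
Let $I=\{0\le k\le m:k\equiv i\}$ and $A=\sum_{k\in I}a_k$.
By the definition of $i(y)$, we have $A\ge B/8$, and the sum of the $a_k$ over any residue class is at most $A$.
The walk moves only at steps in $I$.
For $k\in I$, the triangle inequality with~\eqref{e:gain} and~\eqref{e:step} gives
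\[
2^{k/2}d(y,U_k)\ge\frac{a_k}2-2\sqrt2\sum_{j\in I,\ j>k}2^{-(j-k)/2}\big(a_{j-1}+2^{1-j}B\big).
\]
Sum this over $k\in I$.
Only indices $j\ge8$ occur, and each has total coefficient at most $2\sqrt2\sum_{l\ge1}16^{-l}=2\sqrt2/15<1/5$.
The numbers $j-1$ lie in one residue class, so $\sum_ja_{j-1}\le A$.
Also $\sum_j2^{1-j}\le2/255<1/100$.
Therefore
\[
\sum_{k\ge0}2^{k/2}d(y,U_k)\ge\frac A2-\frac15\Big(A+\frac B{100}\Big)\ge\frac{3B}{80}-\frac B{500}>\frac B{30}.
\]
Since $(U_k)$ was arbitrary, the claim follows. \qed

\section{Proof of Claim~\ref{c:invariants}}\label{a:invariants}
The algorithm enforces $d(x_t,x_1)\le B_{j_t}$ directly.
If $j_t>0$, consider the last increase of the budget, in some round $s\le t$.
If it was caused by a distant point, then $B_{j_t}<2d(x_s,x_1)\le2D_t\le4\gamma_2(S_t)$.
If it was caused by an alarm, then Claim~\ref{c:alarm} with $S=S_t$ gives $B_{j_t}/2\le30\gamma_2(S_t)$.

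All caps and ranks up to round $t$ are at most $L=\max\{0,\kappa(t)-h\}$.
If $L>0$, then
\[
N_L^{12}=N_{\kappa(t)}^{12\cdot2^{-h}}\le t^{24\cdot2^{-h}}\le t^\epsilon.
\]
Claim~\ref{c:carry} now gives the worst-case bounds on time and storage.

In the randomized mode, $G_t$ is sampled in constant expected time by flipping a coin until the first tail, where $G_t\ge k$ means at least $2^{k+h}$ heads.
Since $N_{k+h}\ge N_k^{32}$, the expected time of a round is $O\big(1+\sum_{k\ge1}N_k^{12}/N_{k+h}\big)=O(1)$. \qed

\section{Proof of Claim~\ref{c:estimate}}\label{a:estimate}
While all points equal $x_1$, output $0$ and ignore the repetitions.
We may then assume $x_2\ne x_1$ and $t\ge2$.
Once $x_2$ has arrived, run the randomized mode from the start with $\rho=d(x_1,x_2)$.
Claim~\ref{c:invariants} gives the resource bounds.
Since $\rho\le2\gamma_2(S_t)$, it also gives $\hat\gamma_t\le\gamma_2(S_t)$.

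Put $\beta=12\cdot2^{h/2}=O(\epsilon^{-1/2})$.
We show that $\gamma_2(S_t)\le\beta B_{j_t}=60\beta\hat\gamma_t$ with probability at least $0.99$.
This is immediate if $\gamma_2(S_t)\le\beta B_0$.
Otherwise let $J$ be the largest integer with $\beta B_J<\gamma_2(S_t)$.
The number $J$ is not random, and it suffices to show that $\Prob(j_t\le J)\le0.01$.

\paragraph{Few Points Overflow.}
Let $P_{j,k}$ be the collection $P_k$ of the copy used in phase $j$, at the end of that phase or of round $t$, whichever comes first.
Let $W_{j,k}$ be the set of rounds $s\le t$ in which line~\ref{l:feed} feeds $x_s$ to this copy and $m(x_s)\le k$.
Both are empty if phase $j$ does not occur by round $t$.

The overflow rank is defined without reference to the cap.
Hence the event $\{s\in W_{j,k}\}$ is determined by $G_1,\dots,G_{s-1}$, and is independent of $G_s$.
Suppose that $s\in W_{j,k}$, $s>N_{k+h}$ and $G_s\ge k$.
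Then $L_s\ge k\ge m(x_s)$, so $x_s$ either enters $P_{j,k}$ or raises the alarm that ends the phase.
By Claim~\ref{c:carry}(i), there are at most $N_k^{12}+1$ such rounds.
Taking expectations,
\[
\frac1{N_{k+h}}\sum_{s>N_{k+h}}\Prob(s\in W_{j,k})\le N_k^{12}+1.
\]
The set $Y_{j,k}=P_{j,k}\cup\{x_s:s\in W_{j,k}\}$ therefore satisfies
\[
\E|Y_{j,k}|\le N_k^{12}+N_{k+h}+(N_k^{12}+1)N_{k+h}\le N_k^{14}N_{k+h}.
\]
Moreover, for each $s\le t$ and $j=j_s$,
\begin{equation}\label{e:phase}
\sum_{k\ge0}2^{k/2}d(x_s,Y_{j,k})\le3B_j.
\end{equation}
Indeed, if $x_s$ was stored in line~\ref{l:alarm}, then every term vanishes.
Otherwise Claim~\ref{c:carry}(iii) bounds the terms with $k<m(x_s)$, and the remaining terms vanish because $s\in W_{j,k}$.

\paragraph{Merging the Phases.}
Define
\[
V_k=\{x_1\}\cup\bigcup_{\max\{0,J-k\}\le j\le J}Y_{j,k}.
\]
Since $k+2\le N_k$ and $h\ge5$, we have $\E|V_k|\le(k+2)N_k^{14}N_{k+h}\le N_{k+h+1}$.
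By Markov's inequality, the event
\[
\mathcal E=\{|V_k|\le N_{k+h+2}\text{ for all }k\}
\]
fails with probability at most $\sum_{k\ge0}1/N_{k+h+1}<0.01$.

Suppose that $\mathcal E$ holds and that $j_t\le J$.
Take $s\le t$, and put $j=j_s$ and $u=J-j\ge0$.
For $k<u$ we use $d(x_s,V_k)\le d(x_s,x_1)\le B_j$.
For $k\ge u$ we use $Y_{j,k}\subseteq V_k$ and~\eqref{e:phase}.
This gives
\[
\sum_{k\ge0}2^{k/2}d(x_s,V_k)\le3(2^{u/2}-1)B_j+3B_j\le3B_J.
\]
All of $S_t$ lies within $B_J$ of $x_1$.
So~\eqref{e:shift}, with shift $h+2$, yields $\gamma_2(S_t)\le6\cdot2^{(h+2)/2}B_J=\beta B_J$.
This contradicts the choice of $J$.
Hence $j_t>J$ on $\mathcal E$. \qed

\section{Proof of Claim~\ref{c:levels}}\label{a:levels}
Run the deterministic mode and set $\lambda_1=0$.
The resource bounds are in Claim~\ref{c:invariants}.

\paragraph{The Output Is a Leveling.}
Only round $1$ has level below $4$.
If $t\ge2$ and $\lambda_t\le k+4$, then either $t\le N_k$, or $x_t$ is stored with rank at most $k$ in one of the phases $0,\dots,N_k-1$.
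By Claim~\ref{c:carry}(i), the number of rounds of level at most $k+4$ is at most $1+N_k+N_k^{13}\le N_k^{16}=N_{k+4}$.

\paragraph{The Cost of a New Point.}
Consider the end of round $t\ge2$.
Write $j=j_t$, $L=L_t$ and $u=\kappa(j+1)$, and let $P_k$ refer to the current copy.
Either $x_t$ was discarded and $m(x_t)>L$, or it was stored with rank at most $m(x_t)$.
In both cases Claim~\ref{c:carry}(iii) gives
\[
\sum_{k\le L}2^{k/2}d(x_t,P_k)\le3B_j.
\]
In particular, $d(x_t,P_k)\le d(x_t,P_L)\le3\cdot2^{-L/2}B_j$ for $k>L$.
Since $\kappa(t)\le L+h$,
\[
\sum_{k<\kappa(t)}2^{k/2}d(x_t,P_k)\le3B_j\sum_{l<h}2^{l/2}\le9\cdot2^{h/2}B_j.
\]
The definition of the levels gives $P_k\subseteq A_{k+4}(t)$ for $k\ge u$, and $x_t\in A_{k+4}(t)$ for $k\ge\kappa(t)$.
At the levels below $u+4$ we bound the distance by $D_t$.
Hence
\begin{equation}\label{e:cost}
\sum_{k\ge0}2^{k/2}d(x_t,A_k(t))\le12\cdot2^{u/2}D_t+36\cdot2^{h/2}B_j.
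\end{equation}
The right side is nondecreasing in $t$, and the cost of an earlier point can only decrease as the sets $A_k$ grow.
So the right side of~\eqref{e:cost} also bounds $\cost(t)$.

\paragraph{The Number of Phases.}
We have $2^u\le2\log(j+2)$.
Let $j_*$ be the least nonnegative integer with $B_{j_*}\ge D_t$, and put $v=\max\{0,j-j_*\}$.
Then $\sqrt{\log(j_*+2)}\le C\Lambda(D_t/\rho)$ and $\log(j+2)\le\log(j_*+2)+v$.
If $v>0$, then $D_t\sqrt v\le2^vB_{j_*}=B_j$.
In all cases,
\[
2^{u/2}D_t\le C\,D_t\,\Lambda(D_t/\rho)+\sqrt2\,B_j.
\]
Substitute this in~\eqref{e:cost}, and use $2^h\le48/\epsilon$ and $B_j\le\max\{\rho,60\gamma_2(S_t)\}$. \qed

\section{Proof of Claim~\ref{c:lil}}\label{a:lil}
Here $\rho=2$ and $D_t=2^t-2$.
Let $U_k$ consist of the last $\min\{t,2^k\}$ points of $S_t$.
This sequence is admissible, and $d(x,U_k)\le2^{t+1-2^k}$ for all $x\in S_t$.
Summing gives $\gamma_2(S_t)\le CD_t$.

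Now fix a leveling and an integer $n\ge3$, and put $k=\kappa(n)-1\ge0$.
At most $N_k<n$ rounds have level at most $k$, so some $t\in(n,2n]$ has $\lambda_t>k$.
The point $x_t$ is at distance at least $2^{t-1}$ from all earlier points.
Therefore
\[
\cost(t)\ge2^{k/2}\,2^{t-1}\ge\frac{D_t}2\sqrt{(\log n)/2}.
\]
Since $\Lambda(D_t/\rho)\le\sqrt{\log t}\le\sqrt{\log(2n)}$, the claim follows. \qed

\section{Proof of Claim~\ref{c:queries}}\label{a:queries}
We describe an input by a coloring of $\{1,\dots,n\}$.
Two indices are at distance $0$ if they have the same color, and at distance $1$ otherwise.
We may assume that every query involves two different indices.

\paragraph{Part (i).}
On the monochromatic input, the algorithm outputs $0$ with probability at least $2/3$.
Let $q$ be its expected number of queries there.
Give a uniformly random index a new color, so that $\gamma_2>0$.
The run changes only if this index is queried, which has probability at most $2q/n$.
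Hence $2/3-2q/n\le1/3$, that is, $q\ge n/6$.

\paragraph{Part (ii).}
Note that $K\ge2$ implies $n\ge2^{144}$.
An adversary starts with all indices uncolored, and answers $1$ to every query that involves an uncolored index.
As soon as an index has taken part in $K-1$ queries, it receives a color in $\{1,\dots,K\}$ that none of its query partners currently has.
Queries between colored indices are answered according to their colors.
All answers remain consistent with the partial coloring.

After at most $n(K-1)/4$ queries, at least $n/2$ indices are uncolored, and each of them has fewer than $K-1$ partners.
The adversary can complete the coloring greedily within $\{1,\dots,K\}$, or can give every uncolored index a new color of its own.
Both completions agree with all the answers.
By~\eqref{e:uniform}, the first has
\[
\alpha\gamma_2\le3\alpha\sqrt{2\log K}<\tfrac12\sqrt{\log n},
\]
and the second has $\gamma_2\ge\sqrt{\log(n/2)/2}\ge\frac12\sqrt{\log n}$.
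No number is an $\alpha$-estimate for both.
So more than $n(K-1)/4\ge nK/8$ queries are needed.

\paragraph{Part (iii).}
In the \emph{null} input the colors are independent and uniform in $\{1,\dots,K\}$.
The \emph{planted} input is obtained from it by giving an independent uniform index $I$ the color $K+1$.
By~\eqref{e:uniform}, the planted input has $\alpha\gamma_2\le6\alpha\sqrt{\log K}\le\frac12\sqrt{\log n}$.
Let $k$ be the largest integer with $N_k\le\sqrt n$.
Then $2^{k/2}>\frac12\sqrt{\log n}$, so success on the planted input requires $I\in U_k$.

Run the algorithm on both inputs with the same coins.
Let $Z$ be the set of indices that take part in a query with answer $0$ in the null run.
The two runs coincide unless $I\in Z$.
Since $I$ is independent of the null run,
\[
\frac23\le\frac{\E|Z|+\sqrt n}{n},\qquad\text{so}\qquad\E|Z|\ge\frac n3.
\]

Let $q_v$ be the number of queries involving $v$ in the null run.
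Condition on the coins and on all colors other than that of $v$.
If $v$ has received $l\le K/2$ answers, all equal to $1$, then its color is uniform on a set of at least $K-l\ge K/2$ values.
Its next query then has answer $0$ with probability at most $2/K$.
Hence
\[
\Prob(v\in Z)\le\frac2K\,\E q_v+\Prob(q_v>K/2)\le\frac4K\,\E q_v.
\]
If $q$ is the expected number of queries in the null run, then $\sum_v\E q_v=2q$ and $\E|Z|\le8q/K$.
It follows that $q\ge nK/24$. \qed

\section{Proof of Claim~\ref{c:regret}}\label{a:regret}
Run the algorithm of Claim~\ref{c:levels} with $\epsilon=1$ and $\rho=D$, so that $\cost(s)\le C(\gamma_2(S_s)+D)$ for all $s$.

\paragraph{A Growing Tree.}
When $x_s$ arrives, give it an address $(c_0,r_0),(c_1,r_1),\dots$ as follows.
Put $(c_0,r_0)=(x_1,D)$.
For $k\ge1$, let $c_k$ be a nearest point of $A_k(s)$ to $x_s$, and let $r_k$ be the least element of $\{0,2^{-k}D,\dots,D/2,D\}$ that is at least $d(x_s,c_k)$.
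The address ends at the first $k$ with $r_k=0$, which exists because $\lambda_s$ is finite.
Since $r_k\le2d(x_s,A_k(s))+2^{-k}D$,
\begin{equation}\label{e:address}
\sum_k2^{k/2}r_k\le2\,\cost(s)+4D.
\end{equation}
The prefixes of the addresses form a growing rooted tree, in which each leaf corresponds to a single state.
Because levels are permanent, a node of depth $k$ acquires at most $(k+3)N_{k+1}\le N_{k+2}$ children over all time.
All states below it lie within distance $r_k$ of $c_k$.

\paragraph{A Learner at Each Node.}
In each round, every existing node $v$ plays a distribution on the states below it, with expected reward $g_t(v)$.
A leaf plays its state, and $p_t$ is the distribution played by the root.
An internal node uses polynomial weights~\cite[Ch.~2]{CBL06}, with regrets clipped at zero as in~\cite{Tam14}.

Specifically, let $v$ have depth $k$ and put $b=2^{k+2}$.
For each child $w$ define
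\[
Q_0(w)=0,\qquad Q_t(w)=\max\{0,\ Q_{t-1}(w)+z_t(w)\},
\]
where $z_t(w)=g_t(w)-g_t(v)$ if $w$ exists in round $t$, and $z_t(w)=0$ otherwise.
The node mixes its existing children with weights proportional to $Q_{t-1}(w)^{b-1}$, or uniformly if $Q_{t-1}=0$.
This choice makes $\sum_wQ_{t-1}(w)^{b-1}z_t(w)=0$, so $z_t$ is orthogonal to the gradient of $\|\cdot\|_b^2$ at $Q_{t-1}$.

For $b\ge2$, the standard smoothness inequality for the $\ell_b$ norm reads
\[
\|Q+z\|_b^2\le\|Q\|_b^2+\big\langle\nabla\|Q\|_b^2,\,z\big\rangle+(b-1)\|z\|_b^2.
\]
Clipping does not increase the norm.
Since $f_t$ is $1$-Lipschitz, $\|z_t\|_b\le2r_kN_{k+2}^{1/b}=4r_k$.
Hence $\|Q_T\|_b^2\le16\,b\,r_k^2\,T$.
Also $Q_t(w)\ge Q_{t-1}(w)+z_t(w)$ and $Q_{s-1}(w)\ge0$, so
\[
\sum_{t=s}^Tz_t(w)\le Q_T(w)\le8\cdot2^{k/2}r_k\sqrt T.
\]
The whole path from the root to the leaf of $x_s$ exists from round $s$ onward.
Sum the last inequality over the edges of this path.
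The left sides telescope to $\sum_{t=s}^T(f_t(x_s)-\E_{x\sim p_t}f_t(x))$, and~\eqref{e:address} bounds the sum of the right sides by $C(\gamma_2(S_s)+D)\sqrt T$. \qed

\end{document}
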